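# Joint Stocking and Product Offer Decisions with a Small Number of Offer Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer stocks $n$ products, faces Poisson arrivals under static substitution, and fixes in advance how long each set of products is offered. Under the multinomial logit model, Topaloglu (2013) shows that this problem is equivalent to a compact nonlinear program whose solutions can be implemented with $n+1$ offer sets. We strengthen this equivalence with guarantees that do not depend on $n$, the prices, the costs or the arrival rate. Under the multinomial logit model, $O(\log(1/\epsilon))$ offer sets earn a $1-\epsilon$ fraction of the optimal expected profit, and this order is best possible. Under the Markov chain choice model, a single set earns half of the optimum. If the transition matrix has rank $r$, then $k$ nested sets earn a fraction $k/(k+r)$. The factor one half is tight for a single set even under the multinomial logit model, and no fixed number of sets improves on it when the rank is unrestricted. The loss $r/(k+r)$ is tight for $r=1$ and tight within a factor of four for every $r\ge1$.

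Keywords: Assortment; customer choice; newsvendor; multinomial logit; Markov chain choice model.

---

A retailer who changes the offered products during a season can steer demand more finely than one who keeps a single assortment. This control has value, because a product earns nothing until its demand is large enough to justify stocking it. Withholding one product for part of the season can lift another above this threshold. However, each additional assortment requires a new display or catalogue. The retailer therefore needs to know how many assortments it takes to collect most of the benefit.

We study this question in the model of Topaloglu (2013). Theorem 1 of that paper shows that, under the multinomial logit model, choosing a duration for each of the $2^n$ offer sets is equivalent to solving a program with $O(n)$ variables. Its proof converts a solution of the small program into at most $n+1$ nested sets. That number grows with the product line, and the theorem gives no guarantee for a retailer who can use only a few sets. The case of one set, which is the setting of van Ryzin and Mahajan (1999) with arbitrary prices and costs, is raised there as a direction for further work.

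We show that the number of sets can be governed by the desired accuracy and the pattern of substitution alone. The table gives the largest fraction of the optimal expected profit that can be lost by using at most $k$ sets. Each entry is a supremum over all numbers of products and all problem parameters.

| Choice model | Worst case loss with $k$ sets |
|---|---|
| Multinomial logit | $2^{-\Theta(k)}$, and exactly $1/2$ for $k=1$ |
| Markov chain with rank one | exactly $1/(k+1)$ |
| Markov chain with rank $r\ge 1$ | between $r/(4(k+r))$ and $r/(k+r)$ |
| Markov chain with unrestricted rank | exactly $1/2$ |

Our contributions are as follows. 1) Under the Markov chain choice model, we convert any feasible solution of the compact program into $k$ nested sets, for any $k$, with a profit guarantee. The equivalence theorem of Topaloglu (2013) is the multinomial logit case with $k=n$. 2) Under the multinomial logit model, we show that the loss decays exponentially in $k$ when the sets need not be nested. 3) We give instances with Poisson demand that establish the lower bounds in the table. They also show that nested sets cannot achieve exponential decay.

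Section 1 discusses earlier work and Section 2 describes the model. Section 3 states the strengthened equivalence, whose proof is completed in Sections 4 and 5. Section 6 treats the multinomial logit model, Section 7 gives the lower bounds and Section 8 closes with open questions.

## 1 Literature Review

Compact formulations in terms of sales go back to Gallego, Ratliff and Shebalov (2015) for linear objectives and to Topaloglu (2013) for stocking decisions. Feldman and Topaloglu (2017) extend the linear formulation to the Markov chain choice model of Blanchet, Gallego and Goyal (2016) and recover nested offer sets from it. The exact equivalence in our Theorem 1 is essentially contained in these papers. The new content lies in the bounds that are free of $n$.

Later bounds on the number of sets also grow with the size of the problem. El Housni, Feng and Topaloglu (2024) use $\min\{K+1,n\}$ sets under $K$ covering constraints. Deng, Li and Liu (2026) use $O(n)$ sets under cardinality and market share constraints. Fadin and Topaloglu (2026) replace a randomized policy with a deterministic sequence of sets, which may change from period to period. For revenue maximization with market shares balanced to within a factor $\alpha$, El Housni, Feng and Topaloglu (2025) show that the value of randomization is of order $\min\{1/(1-\alpha),n\}$. Sun, Udwani and Shen (2024) and Feldman, Huang and Zhang (2026) give constant factor guarantees for stocking under dynamic substitution. They maximize gross revenue under a capacity constraint, so their objective has no purchase costs. We are not aware of an earlier bound that is independent of $n$ for the profit objective considered here.

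Our proofs borrow several techniques. Section 4 uses a local ratio argument in the style of Bar-Noy et al. (2001). Related adjustments of product values appear in Désir et al. (2020) and Rusmevichientong, Sumida and Topaloglu (2020). Identities like (8) below are used by Désir et al. (2020) and Zhang, Li and Huh (2026). Section 5 discards the fractional coordinates of a vertex, as Frieze and Clarke (1984) do for multidimensional knapsack problems. Kunnumkal, Rusmevichientong and Topaloglu (2010) use knapsack rounding to obtain a factor of two for multinomial logit assortments with fixed product costs. Lemma 2(c) is an instance of the entropic bound of Ahmadi-Javid (2012).

## 2 Problem Formulation

The products are $N=\{1,\ldots,n\}$. Product $i$ has unit revenue $p_i$ and unit cost $c_i$, with $p_i>c_i>0$. Customers form a Poisson process with rate $\lambda$ on a horizon of length one. A customer who is offered $S\subseteq N$ chooses product $i$ with probability $P_i(S)$, and the sale is lost if that product is out of stock. We write $D_i(S)=\lambda P_i(S)$.

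A *schedule* $y$ assigns durations $y(S)\ge0$, adding up to one, to the sets $S\subseteq N$. It *uses* the sets with positive duration, and it is *nested* if these sets are totally ordered by inclusion. Under $y$, the number of customers who choose product $i$ is Poisson with mean $\sum_S y(S)D_i(S)$. We call this mean the *demand* of product $i$. With the best stocking quantity, a product with demand $\mu$ earns

$$G_i(\mu)=\max_{x\ge0}\big\{p_i\,\mathbb E\{\min\{\mathsf{Pois}(\mu),x\}\}-c_ix\big\}.$$

The problem of Topaloglu (2013) is then

$$Z^*=\max_{y}\ \sum_{i\in N}G_i\Big(\sum_{S\subseteq N}y(S)D_i(S)\Big).\tag{1}$$

We let $Z_k$ be the optimal value over the schedules that use at most $k$ sets.

Define the margin $m_i=p_i-c_i$ and the threshold $L_i=\ln(p_i/m_i)$. Every pair of positive numbers $(m_i,L_i)$ arises from some revenue and cost. Unit number $\ell+1$ of stock contributes $m_i-p_i\,\mathbb P\{\mathsf{Pois}(\mu)\le\ell\}$, and these contributions decrease in $\ell$. Thus $G_i=m_i\,g_i$, where

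$$g_i(\mu)=\sum_{\ell=0}^\infty\big[1-e^{L_i}\,\mathbb P\{\mathsf{Pois}(\mu)\le \ell\}\big]^+.\tag{2}$$

Under the Markov chain choice model, a customer first visits product $i$ with probability $\alpha_i$. She chooses the visited product if it is offered. Otherwise, she moves from $i$ to $j$ with probability $\rho_{ij}$ and leaves with the remaining probability. We allow $\rho_{ii}>0$ and assume throughout that each row of $\rho$ sums to less than one. The *rank* of the model is the rank $r$ of $\rho$.

Let $U_i(S)$ be the expected total number of visits that find product $i$ not offered. Then $(D(S),U(S))$ is the unique solution of

$$w+u=\lambda\alpha+\rho^\top u\tag{3}$$

with $w=0$ outside $S$ and $u=0$ on $S$. Since a customer chooses the first offered product on her path, we have

$$D_i(S')\ge D_i(S)\qquad\text{whenever } i\in S'\subseteq S.\tag{4}$$

Under the multinomial logit model with positive weights $v_0,\ldots,v_n$, we have $P_i(S)=v_i/V(S)$ for $i\in S$, where $V(S)=v_0+\sum_{j\in S}v_j$. This is the Markov chain model with $\alpha_i=\rho_{ji}=v_i/V(N)$, which has rank one.

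## 3 Equivalent Formulation

The compact counterpart of problem (1) is

$$\max\Big\{\sum_{i\in N}G_i(w_i)\ :\ w+u=\lambda\alpha+\rho^\top u,\ \ w,u\ge0\Big\}.\tag{5}$$

Under the multinomial logit model, setting $\theta=(\lambda+\sum_ju_j)/V(N)$ turns the equality constraints into

$$w_i+u_i=v_i\theta\quad\text{for all } i\in N,\qquad \sum_{i\in N}w_i+v_0\theta=\lambda.\tag{6}$$

Up to scaling by $\lambda$, this is the compact program of Topaloglu (2013) with the stocking quantities optimized out. Our first result strengthens his equivalence theorem.

**Theorem 1** *Consider a Markov chain choice model with rank $r$. Every schedule yields a feasible solution to problem (5) with the same objective value. Conversely, given a feasible solution to problem (5) with objective value $Z$ and an integer $k\ge1$, we can construct a nested schedule that uses at most $k$ sets and earns at least*

$$\max\Big\{\frac12,\ \frac{k}{k+r},\ \min\Big\{1,\frac kn\Big\}\Big\}\,Z.$$

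*Apart from $n$ evaluations of the functions $G_i$, the construction takes a polynomial number of arithmetic operations.*

Taking $k=n$ shows that problems (1) and (5) have the same optimal value. We need two lemmas, which are proved in Appendices A.1 and A.2. The first one describes the profit of a product. Theorem 1 uses only its part (a).

**Lemma 2** *Let $g$ be the function in (2) with threshold $L>0$.*

*(a) We have $g(0)=0$, $g$ is nondecreasing and 1-Lipschitz, and $g(t\mu)\ge t\,g(\mu)$ for all $t\ge1$.*

*(b) We have $g(\mu)\ge[1-e^{L-\mu}]^+$, with equality if $\mu-L\le\ln(1+\mu)$. In particular, $g(\mu)>0$ exactly when $\mu>L$, and $g(\mu)\ge\frac12\min\{1,\mu-L\}$.*

*(c) For all $t>0$ and $\mu\ge0$, we have $g(\mu)\ge((1-e^{-t})\mu-L)/t$. In particular, $\mu-L\le1+g(\mu)\ln\mu$ for $\mu>1$.*

*(d) If $0<\delta\le1/10$ and $g(a)\ge2\delta^{-3}$, then there is an affine function $\psi$ with $\psi\le g$ on $[0,\infty)$ and $\psi(a)\ge(1-2\delta)g(a)$.*

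The second lemma is a version of the decomposition in Feldman and Topaloglu (2017).

**Lemma 3** *If $(w,u)$ is feasible to problem (5), then there is a nested schedule with demands $w$ such that every set it uses contains $\{i:w_i>0,\ u_i=0\}$. This schedule can be computed by solving at most $n+1$ linear systems.*

The first statement of Theorem 1 holds because $\sum_Sy(S)(D(S),U(S))$ satisfies (3). For the converse, let $(a,b)$ be a feasible solution with value $Z$, which we may assume to be positive. Set $d_i=G_i(a_i)/a_i$, with $d_i=0$ if $a_i=0$. Then $Z=\sum_id_ia_i$, and Lemma 2(a) gives

$$G_i(\mu)\ge d_i\,\mu\qquad\text{for all }\mu\ge a_i.\tag{7}$$

We *restrict* a nested schedule to a nonempty set $K$ by replacing each set $S$ with $S\cap K$, or with $K$ if the intersection is empty. The result is nested and uses at most $|K|$ sets. By (4), no product in $K$ loses demand.

Apply Lemma 3 to $(a,b)$, and restrict the schedule to the $\min\{k,n\}$ products with the largest values of $G_i(a_i)$. This proves the bound $\min\{1,k/n\}Z$. The next two sections prove the other two bounds.

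## 4 Offering a Single Set

We look for a set in which every offered product has demand at least $a_i$, so that (7) applies. A backward pass charges each product for the demand that it takes from later products. A forward pass then selects the set.

**Proposition 4** *Under any Markov chain choice model, we can construct a set $S$ with $\sum_iG_i(D_i(S))\ge Z/2$.*

*Proof.* Take the schedule with demands $a$ from Lemma 3. Index the products so that every set it uses has the form $T_t=\{t,\ldots,n\}$, where $T_{n+1}=\varnothing$. For $j<i$, let $H_{ji}$ be the probability that a customer who starts at $j$ chooses $i$ when $T_i$ is offered. Define the linear function $\ell_i(w)=\sum_{j<i}H_{ji}w_j$.

Consider any set $Q\supseteq T_i$. A customer who chooses $i$ under $T_i$ either chooses $i$ under $Q$ as well, or first reaches $Q$ at some product $j<i$ and continues from there. The strong Markov property gives

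$$D_i(Q)+\ell_i(D(Q))=D_i(T_i).\tag{8}$$

This identity applies to $Q=T_t$ for $t\le i$. For $Q=T_t$ with $t>i$, its left side is zero. Averaging over the schedule yields

$$a_i+\ell_i(a)\le D_i(T_i).\tag{9}$$

Set $\kappa_{ji}=a_iH_{ji}/\ell_i(a)$ if $\ell_i(a)>0$, and $\kappa_{ji}=0$ otherwise. In both cases, $\sum_{j<i}\kappa_{ji}a_j\le a_i$. For $j=n,\ldots,1$, define

$$e_j=\Big[d_j-\sum_{i>j}\kappa_{ji}e_i\Big]^+.$$

It follows that

$$Z=\sum_jd_ja_j\le\sum_je_ja_j+\sum_ie_i\sum_{j<i}\kappa_{ji}a_j\le2\sum_ie_ia_i.\tag{10}$$

Now scan the products in the order $1,\ldots,n$. Let $Q_i$ be the union of $T_i$ and the products selected before $i$. Select product $i$ if $e_i>0$ and $D_i(Q_i)\ge a_i$. Let $S$ be the set of selected products, so that $S\subseteq Q_i$ for all $i$. We claim that

$$D_i(S)+\sum_{j<i}\kappa_{ji}D_j(S)\ge a_i\qquad\text{whenever }e_i>0.\tag{11}$$

If $i\in S$, then $D_i(S)\ge D_i(Q_i)\ge a_i$ by (4). If $i\notin S$ and $e_i>0$, then $D_i(Q_i)<a_i$, so (8) and (9) give $\ell_i(D(Q_i))>\ell_i(a)$. The sets $S$ and $Q_i$ contain the same products $j<i$. Hence (4) gives $\ell_i(D(S))\ge\ell_i(D(Q_i))>\ell_i(a)$.

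In the latter case, some selected product $j<i$ has $H_{ji}>0$. A selected product has $e_j>0$ and therefore $a_j>0$, so $\ell_i(a)>0$. The sum in (11) then equals $a_i\,\ell_i(D(S))/\ell_i(a)\ge a_i$, which proves the claim.

Each $j\in S$ satisfies $D_j(S)\ge a_j$ and $d_j=e_j+\sum_{i>j}\kappa_{ji}e_i$. Using (7), (11) and (10) in turn, we obtain

$$\sum_{j}G_j(D_j(S))\ge\sum_{j}d_jD_j(S)=\sum_ie_i\Big(D_i(S)+\sum_{j<i}\kappa_{ji}D_j(S)\Big)\ge\sum_ie_ia_i\ge\frac Z2.\qquad\square$$

## 5 Offering Nested Sets Under Low Rank

Only the products that are offered for part of the horizon create additional sets. The next lemma shows that, at a small loss, we may assume that each such product earns a large profit.

**Lemma 5** *For any $\tau>0$, there are a feasible solution $(w,u)$ to problem (5) and a set $K\subseteq N$ with $\sum_{i\in K}d_iw_i\ge Z-r\tau$, such that every $i\in K$ satisfies $w_i\ge a_i>0$ and either $u_i=0$ or $d_iw_i\ge\tau$.*

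*Proof.* Let $J=\{i:0<d_ia_i<\tau\}$ and consider the polytope given by

$$\rho^\top w=\rho^\top a,\qquad w_i=a_i\ \ (i\notin J),\qquad0\le w_i\le\min\{a_i+b_i,\ \tau/d_i\}\ \ (i\in J).$$

It contains $a$, so it has a vertex $w$ with $\sum_id_iw_i\ge Z$. Since $\rho$ has rank $r$, at most $r$ coordinates in $J$ lie strictly between their bounds. Each of these has $d_iw_i<\tau$.

Set $u=a+b-w\ge0$. Then $w+u=a+b$ and $\rho^\top u=\rho^\top b$, so $(w,u)$ is feasible. Let $K$ consist of the products with $d_ia_i\ge\tau$ and the products in $J$ that are at their upper bounds. These upper bounds are at least $a_i$. The products outside $K$ contribute at most $r\tau$ to $\sum_id_iw_i$. $\square$

*Completion of the proof of Theorem 1.* Use Lemma 5 with $\tau=Z/(k+r)$, and take the schedule with demands $w$ from Lemma 3. Let $B=\{i\in K:d_iw_i\ge\tau\}$.

If $|B|\ge k$, restrict the schedule to $k$ products of $B$. By (7), it earns at least $k\tau$.

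If $|B|<k$, replace each set $S$ with $S\cap K$. The products in $K\setminus B$ have $w_i>0$ and $u_i=0$, so they belong to every set. The new sets are nested and differ only on $B$, so there are at most $|B|+1\le k$ of them. By (4) and (7), they earn at least $Z-r\tau=k\tau$.

In both cases, the profit is at least $kZ/(k+r)$. The vertex in Lemma 5 can be reached from $a$ by at most $n$ moves along null space directions that do not decrease $\sum_id_iw_i$. All other steps, including those of Proposition 4, involve only arithmetic and polynomially many linear systems. $\square$

## 6 Logarithmically Many Sets Under the Multinomial Logit Model

For the multinomial logit model, Theorem 1 achieves a loss of $\epsilon$ with about $1/\epsilon$ sets. Dropping the requirement of nestedness gives an exponential improvement.

**Theorem 6** *Under the multinomial logit model, for every $\epsilon\in(0,1)$, there is a schedule that uses at most $31\log_2(10/\epsilon)+4$ sets and earns at least $(1-\epsilon)Z^*$.*

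For $z\in[0,1]^n$, define

$$\mu_i(z)=\frac{\lambda v_iz_i}{v_0+\sum_jv_jz_j},\qquad\Pi(z)=\sum_iG_i(\mu_i(z)).$$

Suppose that $z=\sum_S\beta_S\mathbf 1_S$ is a convex combination of indicator vectors. The schedule

$$y(S)=\frac{\beta_SV(S)}{v_0+\sum_jv_jz_j}\tag{12}$$

has demands $\mu(z)$ and uses exactly the sets with $\beta_S>0$. Every schedule arises in this way, by taking $\beta_S$ proportional to $y(S)/V(S)$. This reweighting underlies the proof in Topaloglu (2013) and is explicit in Deng, Li and Liu (2026). In particular, $Z^*=\max_z\Pi(z)$.

*If all but two coordinates of $z$ are multiples of $1/(2^s-1)$, then $s+2$ sets suffice.* To see this, split $[0,1]$ into $s$ intervals with lengths $2^l/(2^s-1)$ for $l=0,\ldots,s-1$. Assign to each regular product a union of these intervals with total length $z_i$. Assign $[0,z_i]$ to each of the two exceptional products, which adds at most two cut points. Each resulting interval defines a set $S$, and its length defines $\beta_S$.

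It remains to find a nearly optimal $z$ of this form. Fix $\delta=\epsilon/10$ and assume $Z^*>0$. We call product $j$ *fractional* if $0<z_j<1$.

Apply Lemma 5 to an optimal solution with $\tau=\delta Z^*$. By (6), the resulting $w$ equals $\mu(z)$ with $z_i=w_i/(w_i+u_i)$. Setting $z_i=0$ outside $K$ does not decrease any demand in $K$. We obtain a point with $\Pi(z)\ge(1-\delta)Z^*$ in which each fractional product earns at least $\delta Z^*$. Hence there are at most $1/\delta$ fractional products.

Next, as long as some fractional coordinate can be set to zero or one at a loss of less than $\delta^2Z^*$, make this change. There are at most $1/\delta$ changes. The final point $z$ satisfies $\Pi(z)\ge(1-2\delta)Z^*$ and the following property:

$$\text{Setting any fractional coordinate to zero, or to one, loses at least }\delta^2Z^*.\tag{13}$$

For the rest of this section, we write $a=\mu(z)$ and $A=\sum_ia_i$. For $i=0,\ldots,n$, let $h_i=\lambda v_i/(v_0+\sum_jv_jz_j)$. Then $a_i=h_iz_i$ and $h_0+A=\lambda$. For every $z'\in[0,1]^n$, we have

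$$\mu_i(z')=\frac{\lambda h_iz_i'}{h_0+\sum_jh_jz'_j}.\tag{14}$$

Rounding $z_j$ down is risky only when $g_j(a_j)$ is tiny relative to $h_j$. The next lemma rules this out, except for two classes of products that can be handled separately.

**Lemma 7** *If product $j$ is fractional, $h_j<A$ and $g_j(a_j)<2\delta^{-3}$, then $g_j(a_j)\ge\delta^{30}h_j$.*

*Proof.* Write $\gamma=g_j(a_j)$ and $\sigma=h_j-a_j$. Let $A'=A-a_j$, so that $A'>\sigma$, and set $X=A'a_j/\lambda$. Let $I$ be the set of products $i\ne j$ with $a_i>L_i$. We compare $z$ with three other points by using (14).

First, raise $z_j$ to one. The demand of $j$ increases, and the demand of each $i\ne j$ falls by at most $a_i\sigma/\lambda$. Only the products in $I$ can lose profit. By (13) and the Lipschitz property,

$$\delta^2Z^*\le\frac\sigma\lambda\sum_{i\in I}m_ia_i.$$

Second, lower $z_j$ to zero. No other product loses demand, so (13) gives $m_j\gamma\ge\delta^2Z^*$, and hence $a_j>L_j$. Each $i\in I$ gains at least $a_ia_j/\lambda$ in demand, and $a_ia_j/\lambda\le X$. The new point earns at most $Z^*$, so Lemma 2(b) gives

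$$Z^*\ge\frac12\sum_{i\in I}m_i\min\Big\{1,\frac{a_ia_j}\lambda\Big\}\ge\frac{a_j}{2\lambda\max\{1,X\}}\sum_{i\in I}m_ia_i.$$

Together, the last two displays yield $a_j\le2\delta^{-2}\sigma\max\{1,X\}$.

Third, offer product $j$ alone. Its demand becomes

$$M=\frac{\lambda h_j}{\lambda-(A'-\sigma)}\ge h_j+\frac{a_j(A'-\sigma)}\lambda.$$

Let $R=M-a_j$. Since $A'>\sigma$ and $a_j\le\lambda$, we have $R\ge\sigma+a_j(A'-\sigma)/\lambda\ge\max\{\sigma,X\}$. Therefore,

$$h_j\le M=a_j+R\le3\delta^{-2}R\max\{1,R\}.\tag{15}$$

Offering $j$ alone earns at most $Z^*\le\delta^{-2}m_j\gamma$. As $M-L_j\ge R$, Lemma 2(b) implies

$$\tfrac12\min\{1,R\}\le g_j(M)\le\delta^{-2}\gamma.\tag{16}$$

If $R\le1$, then (15) and (16) give $h_j\le6\delta^{-4}\gamma\le\delta^{-30}\gamma$.

If $R>1$, then $M>1$, and (16) gives $\gamma\ge\delta^2/2$ and $g_j(M)\le2\delta^{-5}$. Using Lemma 2(c) and $\ln M\le\frac32M^{1/4}$, we get

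$$R\le M-L_j\le1+2\delta^{-5}\ln M\le4\delta^{-5}M^{1/4}.$$

Substituting in (15) gives $M\le48\,\delta^{-12}M^{1/2}$. Thus $h_j\le M\le2304\,\delta^{-24}\le4608\,\delta^{-26}\gamma\le\delta^{-30}\gamma$, where the last step uses $\delta\le1/10$. $\square$

*Proof of Theorem 6.* Let $s=\lceil31\log_2(1/\delta)\rceil+1$, so that $1/(2^s-1)\le\delta^{31}$. We construct $a'$ with $0\le a'_i\le h_i$ and $\sum_ia'_i\le A$. By (14), the point $z'_i=a'_i/h_i$ then satisfies $\mu(z')\ge a'$. We keep $a'_i=a_i$ for the products that are not fractional, and we split the fractional products into three classes.

The first class contains those with $h_j\ge A$. Give the total demand of this class to the member with the largest $G_j(a_j)/a_j$, and give zero to the other members. The total is at most $A\le h_j$, so this is allowed. By Lemma 2(a), the profit of the class does not decrease.

The second class contains the remaining ones with $g_j(a_j)\ge2\delta^{-3}$. Take the affine functions $\psi_j$ from Lemma 2(d). Maximize $\sum_jm_j\psi_j(a'_j)$ over this class, subject to $0\le a_j'\le h_j$ and $\sum_ja'_j=\sum_ja_j$. An optimal vertex has at most one coordinate strictly between its bounds, and it satisfies

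$$\sum_jG_j(a'_j)\ge\sum_jm_j\psi_j(a'_j)\ge\sum_jm_j\psi_j(a_j)\ge(1-2\delta)\sum_jG_j(a_j).$$

The third class contains all other fractional products. Round each $z_j$ down to a multiple of $1/(2^s-1)$. By Lemma 7, we have $a_j-a'_j\le\delta^{31}h_j\le\delta g_j(a_j)$. The Lipschitz property gives $G_j(a'_j)\ge(1-\delta)G_j(a_j)$.

Altogether, $\Pi(z')\ge(1-2\delta)^2Z^*\ge(1-\epsilon)Z^*$. All but at most two coordinates of $z'$ are multiples of $1/(2^s-1)$. So $s+2\le31\log_2(10/\epsilon)+4$ sets suffice. $\square$

## 7 Tightness of the Guarantees

The next theorem shows that the guarantees above are close to the best possible. All of its instances have Poisson demand and $Z^*>0$. Appendix A.3 contains the constructions.

**Theorem 8** *Let $k\ge1$ be an integer and let $\eta>0$.*

*(a) There is a multinomial logit instance with two products in which $Z_1\le(\frac12+\eta)Z^*$.*

*(b) There is a multinomial logit instance with $Z_k\le\big(1-(10(2^k+1))^{-5}\big)Z^*$. There is also one in which every nested schedule with at most $k$ sets earns at most $\big(1-(10(k+2))^{-5}\big)Z^*$.*

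*(c) For all integers $r,s\ge1$, there is a Markov chain instance with rank $r$ and $r(s+1)$ products in which*

$$\frac{Z_k}{Z^*}\le\frac{rs+\lfloor(k-1)/s\rfloor}{r(s+1)}+\eta.$$

By part (b) and Theorem 6, the worst case number of sets needed under the multinomial logit model is $\Theta(\log(1/\epsilon))$ as $\epsilon\to0$. Nested schedules need $\Omega(\epsilon^{-1/5})$ sets.

Three choices of parameters in part (c) complete the table in the introduction. Taking $r=1$ and $s=k$ gives the ratio $k/(k+1)$ with $n=k+1$ products, so $n$ sets can be necessary for exact optimality. Taking $s=1$ and $r\to\infty$ gives the ratio $1/2$ for every fixed $k$. Finally, taking $s=\lceil2k/r\rceil$ gives $\lfloor(k-1)/s\rfloor\le r/2$, so the worst case loss is at least $1/(2(s+1))\ge r/(4(k+r))$.

## 8 Conclusion and Discussion

We strengthened the equivalence theorem for joint stocking and product offer decisions by bounding the number of offer sets independently of the number of products. Logarithmically many sets suffice under the multinomial logit model, $O(r/\epsilon)$ sets suffice under a Markov chain model with rank $r\ge1$, and one set earns half of the optimum under any Markov chain model.

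Our results have some limits. The constants in Theorem 6 are not optimized, and it improves on Theorem 1 only for small $\epsilon$. The instances in Theorem 8 contain products with extremely thin margins, so they do not conflict with the small gaps in the experiments of Topaloglu (2013). Our constructions start from a solution of the compact program. His dynamic program approximates such a solution under the multinomial logit model, but we do not address computing one for general Markov chains.

The exact worst case loss for $r\ge2$ and the exact rate of exponential decay under the multinomial logit model remain open. It would also be interesting to obtain similar guarantees under nested or mixed logit models.

## A Appendix: Omitted Proofs

### A.1 Proof of Lemma 2

Let $Y$ be Poisson with mean $\mu$.

*Part (a).* All terms in (2) vanish at $\mu=0$, and only finitely many are nonzero on a bounded range of $\mu$. The derivative of $\mathbb P\{Y\le\ell\}$ in $\mu$ is $-\mathbb P\{Y=\ell\}$. So, almost everywhere, $g'(\mu)$ is either zero or $e^L\,\mathbb P\{Y\le\ell^*\}\le1$, where $\ell^*$ is the last index with a positive term. Hence $g$ is nondecreasing and 1-Lipschitz, as also follows from Proposition 3 in Topaloglu (2013) for the upper bound.

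For the last claim, let $Y'$ be Poisson with mean $t\mu$, and obtain $Y$ by retaining each of its units with probability $1/t$. Since $\mathbb E\{Y\mid Y'\}=Y'/t$, Jensen's inequality gives $t\,\mathbb E\{\min\{Y,x\}\}\le\mathbb E\{\min\{Y',tx\}\}$. Thus, stocking $tx$ against $Y'$ earns at least $t$ times as much as stocking $x$ against $Y$.

*Part (b).* The first term in (2) is $[1-e^{L-\mu}]^+$. All later terms vanish when $e^{L-\mu}(1+\mu)\ge1$. The final bound follows from $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$.

*Part (c).* Dividing the profit of stocking $x$ by the margin shows that $g(\mu)\ge x-e^L\,\mathbb E\{[x-Y]^+\}$ for $x\ge0$. The same inequality is trivial for $x<0$. Using $[x-Y]^+\le e^{t(x-Y)-1}/t$, we get

$$g(\mu)\ge x-\frac1t\exp\big(L+tx-1-(1-e^{-t})\mu\big).$$

Choosing $x$ so that the exponent is zero gives the first claim. Taking $t=\ln\mu$ gives the second.

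*Part (d).* Let $\ell=\lceil g(a)\rceil-1$, so that $\delta^{-3}\le\ell<g(a)\le a$. The terms in (2) are nonincreasing and at most one. Since $g(a)>\ell$, the term with index $\ell$ is positive, and so $\mathbb P\{\mathsf{Pois}(a)=\ell\}<e^{-L}$.

Define $\Phi(x)=a-x-x\ln(a/x)$. The bound $\ell!\le e\sqrt\ell\,(\ell/e)^\ell$ gives $L<\Phi(\ell)+1+\frac12\ln\ell$. With $x_0=(1-\delta)\ell$, we have

$$\Phi(x_0)-\Phi(\ell)=\int_{x_0}^\ell\ln\frac ax\,dx\ge\int_{x_0}^\ell\Big(1-\frac x\ell\Big)dx=\frac{\delta^2\ell}2\ge\frac{\ell^{1/3}}2\ge1+\frac12\ln\ell,$$

where the last step uses $\ell\ge1000$. Hence $L\le\Phi(x_0)$. Let $\psi$ be the affine lower bound in part (c) with $t=\ln(a/x_0)$. Then

$$\psi(a)=\frac{a-x_0-L}{t}\ge x_0\ge(1-\delta)(g(a)-1)\ge(1-2\delta)g(a).\qquad\square$$

### A.2 Proof of Lemma 3

Adding the equations in (3) gives $\sum_iw_i+\sum_j(1-\sum_i\rho_{ji})u_j=\lambda\sum_i\alpha_i$, so the feasible set is bounded. Let $S=\{i:w_i>0\}$. We prove the lemma, with the additional property that all sets used are subsets of $S$, by induction on the number of products with $w_iu_i>0$.

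If there are no such products, then $(w,u)=(D(S),U(S))$ by uniqueness, and we offer $S$ throughout.

Otherwise, for $j\notin S$, we have $u_j\ge\lambda\alpha_j+\sum_{l\notin S}\rho_{lj}u_l$, and $U(S)$ satisfies the same relations with equality. Since $\rho$ is nonnegative with row sums below one, it follows that $u\ge U(S)$. Moreover, $u\ne U(S)$. Consider the points

$$(w',u')=(w,u)+t\,\big[(w,u)-(D(S),U(S))\big],\qquad t\ge0.$$

They satisfy (3), they have $u'\ge u$, and they have $w'=0$ outside $S$. By boundedness, there is a largest $t>0$ for which the point is feasible. At this value of $t$, some $i\in S$ has $w'_i=0$.

If $i\in S$ and $u_i=0$, then $u'_i=0$ and $w'_i=\lambda\alpha_i+(\rho^\top u')_i\ge w_i>0$. Thus the coordinate that vanishes has $w_iu_i>0$, and no new product acquires this property.

The point $(w,u)$ is a convex combination of $(w',u')$ and $(D(S),U(S))$. Applying the induction hypothesis to $(w',u')$ and adding the set $S$ gives the required schedule. Each of the at most $n+1$ steps solves one linear system. $\square$

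### A.3 Proof of Theorem 8

By Lemma 2(b), we have

$$G_i(\mu)=m_i\,[1-e^{L_i-\mu}]^+\le m_i\qquad\text{for all }\mu\le L_i+\ln(1+L_i).\tag{17}$$

In parts (a) and (b), we let $W\to\infty$ with all other quantities fixed, and we describe schedules through (12).

*Part (a).* Fix $\beta\in(0,1)$ and let $\Lambda=\beta^{-3}$. Set $v_0=(1-\beta)W$, $v_1=1$, $v_2=\beta W$ and $\lambda=\Lambda W$. Product 1 has $m_1=1/\Lambda$ and $L_1=1/W$. Product 2 has $m_2=1$ and $L_2=D_2(\{1,2\})=\beta\Lambda W^2/(W+1)$.

The demand of product 1 never exceeds $\Lambda/(1-\beta)$, so it earns at most $1/(1-\beta)$. Product 2 earns nothing under $\{1,2\}$. Under $\{2\}$, its demand exceeds $L_2$ by at most $\beta\Lambda$, so it earns at most one for large $W$ by (17). Hence $Z_1\le1/(1-\beta)$.

At $z=(1-\beta,1)$, the demand of product 1 tends to $(1-\beta)\Lambda$. By Lemma 2(c) with $t=W^{-1/2}$, its profit tends to $1-\beta$. The demand of product 2 exceeds $L_2$ by an amount that tends to $\beta^2\Lambda=1/\beta$. Thus $\liminf Z^*\ge2-\beta-e^{-1/\beta}$, and it suffices to take $\beta$ small.

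*Part (b).* Fix $s\ge2$. There are $s$ light products with $v_j=1$ and one heavy product, denoted by $*$. Set $v_*=v_0=W$ and $\lambda=2W$. Let $t_j=1-j/(25s^2)$, so that $\sum_j(1-t_j)\le1/25$. The thresholds and margins are

$$L_j=1-\ln2,\quad m_j=2e^{t_j-1},\qquad m_*=4s+3,\quad L_*=W-\frac12\sum_jt_j-\ln\frac{m_*}2.$$

Lemma 2(b) gives $G_j(\mu)=[m_j-e^{t_j-\mu}]^+$ for $\mu\le1$.

For a point $z$, let $x_j=z_j-t_j$ and $T=\sum_jx_j$, with sums taken over the light products. Define

$$f(z)=\sum_j[m_j-e^{-x_j}]^++m_*-2e^{T/2},\qquad F=\sum_j(m_j-1)+m_*-2.$$

So $F$ is the value of $f$ when $z_j=t_j$ for all $j$, and $4s+1\le F\le5s+1$.

The heavy demand is at most $W$, so (17) applies to it for large $W$. This demand is also at most $W-\frac12\sum_jz_j+O(1/W)$, with equality when $z_*=1$. Each light demand is at most two.

If the heavy product earns nothing, then $\Pi(z)\le4s\le F-1$. Otherwise, its demand is $W-O(1)$, which forces $z_*=1-O(1/W)$. The light demands are then $z_j+O(1/W)$, and $\Pi(z)\le f(z)+O(1/W)$, with equality when $z_*=1$. All error terms are uniform in $z$. In particular, $Z^*\ge F-O(1/W)$.

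We now bound $F-f(z)$ from below. We have

$$F-f(z)=\sum_j\varphi_j+\big(2e^{T/2}-2-T\big),\qquad\varphi_j=\min\{m_j,e^{-x_j}\}-1+x_j.$$

The expression in parentheses is nonnegative. If $z_j\ge L_j$, then $\varphi_j=e^{-x_j}-1+x_j\ge x_j^2/3$. If $z_j<L_j$, then $\varphi_j\ge2e^{t_j-1}-1-t_j\ge t_j-1$.

Suppose that some $z_j<L_j$. Then $\sum_j\varphi_j\ge-0.04$ and $T\le-\ln2+0.04<-0.6$. The expression in parentheses then exceeds $0.08$, so $F-f(z)\ge0.04$. If no such $j$ exists, then $F-f(z)\ge\sum_jx_j^2/3$.

If two light products have the same value of $z_j$, then one of them has $|x_j|\ge1/(50s^2)$. In all of the cases above, it follows that

$$\Pi(z)\le F-\frac1{7500s^4}+O(1/W).$$

Since $F\le6s$, every such point loses more than a $(10s)^{-5}$ fraction of $Z^*$ once $W$ is large.

By (12), a schedule with $k$ sets corresponds to a point $z$ with at most $2^k$ distinct coordinate values. If the schedule is nested, there are at most $k+1$ distinct values. Taking $s=2^k+1$ and $s=k+2$ proves the two statements.

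*Part (c).* There are $r$ groups, each with $s$ leaves and one hub. A leaf moves to the hub of its group with probability $1/2$, and all other entries of $\rho$ are zero. Thus $\rho$ has rank $r$. All margins are one. We set $\lambda\alpha_i=\Lambda$ for each leaf and $\lambda\alpha_i=\Lambda'$ for each hub.

Fix $C>0$. We choose a positive vector $x^*$, indexed by the leaves, with the following property. For every set $J$ of $k$ leaves, the restriction $x^*_J$ has sup norm distance more than $(s+1)C$ from each subspace spanned by at most $k-1$ vectors in $\{0,1\}^J$. Such a vector exists, because we can pick a positive vector that avoids these finitely many proper subspaces and then scale it up.

Leaf $j$ has threshold $\Lambda-x_j^*-C$. A hub has threshold $\Lambda'+\frac12\sum_jx^*_j-C$, where the sum is over its leaves. The demand of a leaf is at most $\Lambda$, and that of a hub is at most $\Lambda'+s\Lambda/2$. Choose $\Lambda$, and then $\Lambda'$, so large that all thresholds are positive, $x_j^*+C<\Lambda/k$ for all leaves, and (17) applies to all attainable demands. Then each product earns at most one.

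Given a schedule, let $x_j/\Lambda$ be the time during which leaf $j$ is not offered. Leaf $j$ has demand $\Lambda-x_j$. A hub has demand at most $\Lambda'+\frac12\sum_jx_j$, with equality if it is always offered. Offering the hubs throughout and taking $x=x^*$ puts each demand exactly $C$ above its threshold. Hence $Z^*\ge r(s+1)(1-e^{-C})$.

Now consider a schedule with at most $k$ sets. Call a group *complete* if all of its products earn a positive profit. In a complete group, $x_j<x^*_j+C$ for each leaf and $\sum_j(x_j-x_j^*)>-2C$. Therefore, $|x_j-x_j^*|\le(s+1)C$ for each of its leaves.

Suppose that the complete groups together contain a set $J$ of $k$ leaves. Each of these leaves is withheld for less than $1/k$ time units, so it belongs to the set with the longest duration. Then $x_J$ is a linear combination of at most $k-1$ vectors in $\{0,1\}^J$, one for each of the other sets. This contradicts the choice of $x^*$.

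So at most $\lfloor(k-1)/s\rfloor$ groups are complete, and every other group earns at most $s$. We conclude that $Z_k\le rs+\lfloor(k-1)/s\rfloor$, and the result follows by taking $C$ large. $\square$
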